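# Fully Polynomial Learning of Unions of Regular Pattern Languages under Compactness, and the Cost of Smaller Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal{RP}^k$ be the class of sets of at most $k$ nonerasing regular patterns over $\sigma$ letters. We study three tasks for an unknown member of this class: exact learning with equivalence and membership queries, testing containment with membership queries, and identification from positive samples.

Suppose $\sigma\ge\max\{2k-1,k+2\}$, which for $k\ge3$ is exactly the range where the class has compactness. We solve all three tasks in time polynomial in all parameters, including $k$. At most $k$ equivalence queries are used. If also $\sigma\ge2k$, there are characteristic samples of at most $k(k+3)/2$ strings, however long the patterns are.

For smaller alphabets, the deficiency $t=2k-\sigma$ governs the exponent. Let $n$ bound the lengths of the unknown patterns, and $m$ those of the inputs and counterexamples. If $k+2\sqrt k<\sigma<2k$, then $(k+n+m)^{O(t)}$ queries or examples suffice. Here we do not bound the running time, and hypotheses may have that many patterns. If $\sigma\ge4$ and $t\ge8$, each task costs $n^{\Omega(t)}$ for deterministic algorithms whose hypotheses are finite sets of regular patterns, and exact learning with hypotheses in $\mathcal{RP}^k$ needs $2^{\Omega(n)}$ queries. The lower bounds use no complexity assumption.

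## 1 Introduction

A regular pattern describes strings by fixed segments separated by gaps of unknown content. For instance, $p=xabyc$, with variables $x$ and $y$, defines the language $L(p)=\Sigma^+ab\Sigma^+c$. Data with several motifs call for a set $Q$ of patterns and the union $L(Q)$ of their languages. We write $\mathcal{RP}^k$ for the class of sets of at most $k$ regular patterns, and put $\sigma=\sharp\Sigma$.

Angluin[1] proved that pattern languages are inferable from positive data, and Wright[17] extended this to bounded unions. Shinohara[16] gave an efficient algorithm for one regular pattern. Arimura et al.[7] gave one for $\mathcal{RP}^k$ under the assumption of *compactness*, which says that a regular pattern language contained in a union is contained in one of its members. Arimura and Shinohara[6] proved compactness for $\sigma\ge2k+1$. Sato, Mukouchi and Zheng[15] showed that, for $k\ge3$, it holds if and only if $\sigma\ge2k-1$. They also showed that the set $S_2(Q)$, obtained by substituting strings of length at most two, is then a characteristic set.

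These results leave exponential costs in both time and data. The running time of the algorithm in [7] has an exponent growing with $k$. The size of $S_2(Q)$ is exponential in the number of variables. With queries, Angluin's algorithm for finite automata[3] applies over every alphabet, but the general bound on the number of states is $n^{O(k)}$ for patterns of length $n$. We ask whether unions can be learned at a cost that is polynomial in $k$ as well, and how the answer depends on the alphabet.

The closest results on queries are the following. Matsumoto and Shinohara[12] learn one regular pattern from a positive example and membership queries. Arimura et al.[4] learn unions of tree patterns. Arimura et al.[5] learn unions of gapped tree patterns, which generalize regular patterns, with equivalence and subset queries. A subset query for regular patterns reduces to a membership query when some letter is known not to occur in the target. In our setting every letter may occur. A letter substituted for a variable can then complete a segment of another unknown pattern, at an unknown position.

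Our first result is that compactness removes both exponential costs. If $\sigma\ge\max\{2k-1,k+2\}$, the unknown patterns can be found in fully polynomial time with membership queries and at most $k$ equivalence queries (Theorem 7). Within the same time, membership queries alone decide whether a given pattern language is contained in the unknown union. There is also a fully polynomial algorithm for positive data with small characteristic samples (Theorem 8). It is consistent, but we do not claim that it is conservative. The main idea is to shorten a positive example while keeping it outside the patterns already found, until only one alignment with an unknown pattern is possible.

Our second result determines what happens as letters are removed. Put $t=2k-\sigma$. For $k+2\sqrt k<\sigma<2k$, the numbers of queries and examples are bounded by polynomials of degree $O(t)$ (Theorem 13). This theorem does not bound the running time, and it uses unions of more than $k$ patterns as hypotheses. For $\sigma\ge4$ and $t\ge8$, degree $\Omega(t)$ is necessary for deterministic algorithms with unions as hypotheses (Theorems 14 and 16). Thus, in the range $\sigma>k+2\sqrt k$, the cost is fully polynomial exactly when $\sigma\ge2k-O(1)$.

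We use several known ideas. Lemma 2 extends Lemma 10 of [15], and the lower bounds start from the strings in Example 1 of [15]. Testing a pattern by a few mutually different instances is done for trees in [4]. The conversion of a query algorithm into a sample follows Goldman and Mathias[9]. Other borrowed arguments are credited where they occur.

## 2 Regular Pattern Languages and Learning Models

The variables of a regular pattern are distinct, so we write each of them as $\ast$. A *pattern* is thus a nonempty string over $\Sigma\cup\{\ast\}$. We write $p\preceq q$ if $p$ results from $q$ by replacing each $\ast$ by some pattern, and put $L(q)=\{w\in\Sigma^+\mid w\preceq q\}$. We say that $q$ *matches* the strings in $L(q)$. The relation $\preceq$ is decidable in polynomial time by greedy matching.

For a finite set $Q$ of patterns, $p\sqsubseteq Q$ means that $p\preceq q$ for some $q\in Q$. The empty set is allowed. A set is *reduced* if no two members are related by $\preceq$. Every set has a reduced subset with the same language.

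A *block* of $q$ is a maximal nonempty factor consisting of letters. A *run* is a maximal nonempty factor consisting of $\ast$'s. An *embedding* of $q$ in $p$ cuts $p$ into consecutive pieces, one for each block and each run of $q$. The piece of a block must equal that block. The piece of a run $\ast^r$, called its *gap*, must have length at least $r$. Then $p\preceq q$ if and only if there is an embedding of $q$ in $p$. If $|p|=|q|$, this just says that $p$ has every letter of $q$ in the same position.

Throughout, the *target* is an unknown set $Q\in\mathcal{RP}^k$, which we may take to be reduced. Its patterns have length at most $n$. Algorithms are deterministic, and they know $k$ and $\Sigma$ but not $n$. Strings are ordered by length and then lexicographically.

A *membership query* asks whether a string is in $L(Q)$, that is, whether it is *positive*. An *equivalence query* presents a finite set $H$ of patterns. It is answered by "yes" if $L(H)=L(Q)$, and otherwise by a *counterexample* from the symmetric difference.

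**Definition 1.** We consider the following tasks.

(i) *Exact learning.* Using both kinds of queries, find a set of patterns with language $L(Q)$. The *cost* is the number of queries plus the total number of patterns in the hypotheses, including the output. The algorithm is *proper* if all its hypotheses are in $\mathcal{RP}^k$.

(ii) *Containment testing.* Given a pattern $p$, decide by membership queries whether $L(p)\subseteq L(Q)$. The *cost* is the number of queries.

(iii) *Identification from positive samples.* The algorithm maps finite sets $S$ of strings to sets of patterns. Each target must have a *characteristic sample*: a finite set $T\subseteq L(Q)$ such that the output has language $L(Q)$ whenever $T\subseteq S\subseteq L(Q)$. The *cost* is the least cardinality of such a set.

By $m$ we denote a bound on the lengths of counterexamples in (i), and on $|p|$ in (ii).

Task (iii) is the positive-data form of de la Higuera's model[11]; see also Mousawi and Zilles[13]. An algorithm for it identifies the class in the limit, and its characteristic samples are tell-tales in the sense of Angluin[2]. A characteristic *set* in [15] is a stronger notion, since it forces every union in the class that contains it to contain $L(Q)$.

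## 3 Filling the Variables of a Pattern

In this section we show how to replace variables by letters while staying outside given patterns. The symbols $\alpha$ and $\beta$ denote patterns or the empty string.

Fix $\alpha$, $\beta$ and $q$. A block $B$ of $q$ *catches* a string $v$ if some embedding of $q$ in $\alpha v\beta$ places $B$ over the whole of the displayed $v$.

**Lemma 2.** *Let $j\ge1$, and suppose $\alpha\ast^j\beta\not\preceq q$.*

*(i) If $B$ catches a string of length $j$, then for every pattern $v'$, every embedding of $q$ in $\alpha v'\beta$ places $B$ on at least one symbol of $v'$.*

*(ii) At most $2j$ strings of length $j$ are caught, all by the same block.*

*Proof.* (i) Write $q=q_1Bq_2$. Suppose that an embedding in $\alpha v'\beta$ places $B$ inside $\alpha$. Then $q_2$ begins with $\ast$, and a prefix $\alpha_1$ of $\alpha$ satisfies $\alpha_1\preceq q_1B$. The embedding in which $B$ catches a string gives a suffix $\beta_2$ of $\beta$ with $\beta_2\preceq q_2$. The first $\ast$ of $q_2$ can absorb everything between $\alpha_1$ and $\beta_2$. Hence $\alpha\ast^j\beta\preceq q$, a contradiction. The case where $B$ lies inside $\beta$ is symmetric.

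(ii) By (i), only one block $B$ catches strings of length $j$. For each caught string choose an occurrence of $B$ covering it. Its *offset* is the number of letters of $B$ lying in $\alpha$. Distinct strings have distinct offsets. Among $2j+1$ caught strings there would thus be $v_1,v_2,v_3$ whose offsets satisfy $o_2-o_1\ge j$ and $o_3-o_2\ge j$.

Index letters from $0$. For $x<0$ or $x\ge j$, let $T(x)$ be the symbol of $\alpha v_i\beta$ at position $|\alpha|+x$; it does not depend on $i$. For such $x$ we have $B[o_i+x]=T(x)$ whenever the left side is defined. Therefore, for $0\le x<j$,

$$B[o_1+x]=T(o_1-o_2+x)=B[o_1-o_2+o_3+x]=T(o_3-o_2+x)=B[o_3+x].$$

The middle index is valid because it lies between $o_1+x$ and $o_3+x$. So $v_1=v_3$, a contradiction. □

If $\alpha\ast\beta\not\preceq q$ and $\alpha c\beta\preceq q$ for a letter $c$, then $c$ is caught. Hence there are at most two such letters. This is Lemma 10 of [15].

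**Lemma 3.** *Let $p\not\sqsubseteq H$ and $\sigma\ge2\,\sharp H+r$. One can compute in polynomial time $r$ strings in $L(p)\setminus L(H)$, each of length $|p|$, such that any two differ at every position where $p$ has $\ast$.*

*Proof.* Construct the strings one after another. In each, replace the $\ast$'s from left to right by letters, keeping the current pattern $\not\sqsubseteq H$. At each step $H$ excludes at most $2\,\sharp H$ letters, and the earlier strings exclude at most $r-1$. Take the least remaining letter. □

We call these the *$r$ test strings* of $p$ relative to $H$. If $p$ has no $\ast$, they all equal $p$.

Put $V_\ell=\Sigma\cup\{d^\ell e^\ell\mid d,e\in\Sigma\}$.

**Lemma 4.** *Suppose $\sigma\ge\max\{2k-1,k+2\}$. Let $Q\in\mathcal{RP}^k$ and $\ell=|\alpha\beta|+1$. Then $\alpha\ast\beta\sqsubseteq Q$ if and only if $\alpha v\beta\sqsubseteq Q$ for all $v\in V_\ell$.*

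*Proof.* The "only if" part is clear. Suppose $\alpha\ast\beta\not\sqsubseteq Q$, but $\alpha c\beta\sqsubseteq Q$ for every letter $c$. Each pattern accounts for at most two letters, and $\sigma\ge2k-1$. So every $q\in Q$ has a block $B_q$ that catches a letter. In particular $|B_q|\le\ell$.

There are at least $(\sigma-k)^2>k$ pairs $(d,e)$ such that no $B_q$ ends with $d$ and no $B_q$ begins with $e$. Choose one for which, in addition, no $B_q$ both begins with $d$ and ends with $e$. Put $v=d^\ell e^\ell$.

Consider a factor of $\alpha v\beta$ of length at most $\ell$ that meets $v$. It ends in the first half of $v$, or begins in the second half, or begins in the first half and ends in the second. So no occurrence of any $B_q$ meets $v$. By Lemma 2 (i), $\alpha v\beta\not\sqsubseteq Q$. □

Applying Lemma 4 to one variable at a time shows that $L(p)\subseteq L(Q)$ implies $p\sqsubseteq Q$ under its hypothesis. This recovers the compactness proved in [15].

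Fewer letters suffice when variables come in groups. A pattern is *wide* if all its runs have length at least two. Constant strings are wide.

**Lemma 5.** *Suppose $\sigma>k+2\sqrt k$, and let $H\in\mathcal{RP}^k$.*

*(i) If $p$ is wide and $p\not\sqsubseteq H$, then $L(p)\setminus L(H)$ contains a string of length $|p|$.*

*(ii) For any pattern $p$, if $L(p)\setminus L(H)$ is nonempty, then it contains a string of length at most $2|p|$.*

*Proof.* (i) Suppose $\alpha{\ast\ast}\beta\not\preceq q$. Every letter $d$ with $\alpha d{\ast}\beta\preceq q$ is caught by a block ending with $d$. By Lemma 2 (ii) there is at most one such $d$. Likewise there is at most one $e$ with $\alpha{\ast}e\beta\preceq q$.

Since $\sigma>k$, we can therefore replace the first $\ast$ of any run of length at least three by a letter, keeping the pattern wide and $\not\sqsubseteq H$.

Now take a run of length two. If $\alpha de\beta\preceq q$, then $\alpha d{\ast}\beta\preceq q$, or $\alpha{\ast}e\beta\preceq q$, or a block of $q$ catches $de$. By Lemma 2 (ii), at least $(\sigma-k)^2-4k>0$ pairs satisfy $\alpha de\beta\not\sqsubseteq H$. These two steps remove all variables.

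(ii) Take a shortest string $w\in L(p)\setminus L(H)$. If a variable of $p$ produces three or more letters of $w$, replace three consecutive ones by $\ast\ast$. The result is $\not\sqsubseteq H$, and (i) gives a shorter string in $L(p)\setminus L(H)$. □

## 4 Learning under Compactness

The following lemma recovers a whole unknown pattern from one new example.

**Lemma 6.** *Let $H\subseteq Q$ be known, with $h=\sharp H<k$. Let $w\in L(Q)\setminus L(H)$ be given, with $|w|\le m$. Suppose that*

*(a) $\sigma\ge k+h+1$, or*

*(b) $k\ge3$, $\sigma=2k-1$ and $h=k-1$.*

*Then a member of $Q\setminus H$ can be found in polynomial time. The number of membership queries is $O(mn+kn^2)$ in case (a), and $O(mn+k^2n)$ in case (b).*

*Proof.* Call a positive string *rigid* if every member of $Q$ matching it has the same length as the string. We first make $w$ rigid.

A *pass* over $w$ goes through the factorizations $w=\alpha de\beta$ with $d,e\in\Sigma$, from left to right. Since $w\notin L(H)$, we have $\alpha\ast\beta\not\sqsubseteq H$. In both cases $\sigma\ge2h+1$, so Lemma 3 gives a letter $c$ with $\alpha c\beta\notin L(H)$. We query this string. If it is positive, the pass *succeeds* and returns it.

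Suppose $w\preceq q\in Q$ and $|q|<|w|$. Among the first $|q|+1$ letters of $w$, two adjacent ones come from the same variable of $q$. At that factorization $\alpha c\beta$ is positive for every $c$. Thus a pass uses at most $n$ queries, and it can fail only if $w$ is rigid. After at most $m$ passes we have a rigid string $w\in L(Q)\setminus L(H)$. In particular $|w|\le n$.

*Case (a).* Put $r=k-h+1$, so that $\sigma\ge2h+r$. Below, test strings are the $r$ test strings relative to $H$. A *round* consists of two steps.

1. Put $p=w$. For $i=1,\dots,|w|$, let $p'$ be $p$ with $\ast$ in position $i$. If all test strings of $p'$ are positive, replace $p$ by $p'$.
2. Make a pass over each test string of the final $p$. If one succeeds, continue shortening its result until a pass fails, and start a new round with that string as $w$. Otherwise output $p$.

Each new round has a shorter $w$. So there are at most $n$ rounds, and they use $O(kn^2)$ queries in total.

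When $p$ is output, its $r$ test strings are rigid and lie in $L(Q)\setminus L(H)$. Since $\sharp(Q\setminus H)<r$, some $q\in Q\setminus H$ matches two of them, and $|q|=|p|$. These two strings agree wherever $q$ has a letter, and they differ wherever $p$ has $\ast$. Hence $p\preceq q$.

Suppose that $q$ has $\ast$ in a position $i$ where $p$ has a letter. The pattern $p'$ tried at position $i$ then satisfied $p'\preceq q$. All its test strings were positive, so it was accepted, a contradiction. Hence $p=q$.

*Case (b).* Now $Q\setminus H=\{q\}$ and $|q|=|w|$. Write $w=\alpha c\beta$ with $c$ in position $i$. Since $\alpha\ast\beta\not\sqsubseteq H$, the pattern $q$ has $\ast$ in position $i$ if and only if $\alpha\ast\beta\sqsubseteq Q$. By Lemma 4, this is decided by at most $\sigma+\sigma^2$ queries. In all other positions $q$ agrees with $w$. □

**Theorem 7.** *Suppose $\sigma\ge\max\{2k-1,k+2\}$. Then proper exact learning and containment testing for $\mathcal{RP}^k$ can be done in time polynomial in $k,\sigma,n,m$, with $O(kmn+k^2n^2)$ membership queries. The learning algorithm makes at most $k$ equivalence queries and outputs the reduced target itself.*

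*Proof.* For each $h<k$, one of the cases of Lemma 6 applies. Both algorithms start with $H=\emptyset$ and maintain $H\subseteq Q$.

The learning algorithm presents $H$ as long as $\sharp H<k$. Every counterexample is positive and yields a new member of $Q$. If $\sharp H=k$, then $H=Q$. If the answer is "yes", then $H=Q$ by compactness, since $Q$ is reduced.

The containment test repeats the following. If $p\sqsubseteq H$, it answers yes. Otherwise, if $\sharp H=k$, it answers no, which is correct by compactness. In the remaining case it queries a string $w\in L(p)\setminus L(H)$ given by Lemma 3. If $w$ is negative, it answers no. If $w$ is positive, it enlarges $H$ by Lemma 6. □

We next dispense with queries.

**Theorem 8.** *Suppose $\sigma\ge\max\{2k-1,k+2\}$. There is an algorithm that identifies $\mathcal{RP}^k$ from positive samples in time polynomial in $k$, $\sigma$ and the total length of the sample. Its output is always in $\mathcal{RP}^k$ and covers the sample. Every target has a characteristic sample consisting of*

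*(i) at most $k(k+3)/2$ strings of length at most $n$, if $\sigma\ge2k$;*

*(ii) $O(k^2n)$ strings of length less than $3n$, if $\sigma=2k-1$.*

*Proof.* Order patterns by increasing length, then by decreasing number of $\ast$'s, and then lexicographically. On input $S$, start with $H=\emptyset$. While $S\not\subseteq L(H)$ and $h=\sharp H<k$, let $W$ be the set of shortest strings in $S\setminus L(H)$, and add one pattern to $H$ as follows.

(a) Suppose $\sigma\ge k+h+1$. For $w,w'\in W$, possibly equal, form a *candidate* by keeping the letters where they agree and putting $\ast$ elsewhere. Add the first candidate whose $k-h+1$ test strings relative to $H$ all belong to $S$.

(b) Otherwise $\sigma=2k-1$ and $h=k-1$. Let $w$ be the least member of $W$. For each factorization $w=\alpha c\beta$, mark the position of $c$ if $\alpha V_{|w|}\beta\subseteq S$. Add the pattern obtained from $w$ by putting $\ast$ in the marked positions.

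Output the final $H$. If some step has no acceptable candidate, or if the final $H$ does not cover $S$, output $\{\ast\}$ instead.

Let $q_1,q_2,\dots$ be the members of $Q$ in the above order, and put $H_h=\{q_1,\dots,q_h\}$. Since $Q$ is reduced, $q_{h+1}\not\sqsubseteq H_h$. By Lemma 3, the shortest strings of $L(Q)\setminus L(H_h)$ have length $|q_{h+1}|$. All of them are rigid.

For each $h<\sharp Q$ in case (a), put the $k-h+1$ test strings of $q_{h+1}$ relative to $H_h$ into $T$. This contributes at most $\sum_{h<k}(k-h+1)=k(k+3)/2$ strings. If case (b) occurs, add the least $w\in L(Q)\setminus L(H_{k-1})$, and the sets $\alpha V_{|w|}\beta$ for the positions where $q_k$ has $\ast$. The stated bounds hold.

Let $T\subseteq S\subseteq L(Q)$, and suppose that the algorithm has reached $H_h\ne Q$. The strings in $W$ have length $|q_{h+1}|$.

In case (a), $q_{h+1}$ is an acceptable candidate, formed from two of its test strings. Let $p$ be any acceptable candidate. Its test strings are rigid, so as in Lemma 6 we have $p\preceq q$ for some $q\in Q\setminus H_h$ of the same length. Either $p=q$, or $p$ has fewer $\ast$'s than $q$. So $p$ does not precede $q_{h+1}$, and the algorithm adds $q_{h+1}$.

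In case (b), Lemma 4 shows that exactly the positions where $q_k$ has $\ast$ are marked. Thus the algorithm reaches $Q$ and stops. □

## 5 Learning without Compactness

Throughout this section we assume

$$k+2\sqrt k<\sigma<2k,\qquad t=2k-\sigma.$$

Lemma 6 (a) applies until $\sigma-k$ patterns have been found. At most $t$ patterns then remain. It may now be impossible to shorten a gap to one letter without entering a known pattern. By Lemma 5, two letters are always possible, and this leads to the next notion.

**Definition 9.** A *corner* of a pattern $q$ is obtained by replacing each run of length one, independently, by a letter or by $\ast\ast$. The *tokens* of a pattern are its individual letters and its runs, in order. Its *features* are the true statements of the forms "there are $\ell$ tokens" and "the $i$-th token is $\tau$".

A corner $v$ of $q$ is wide, and it satisfies $v\preceq q$ and $|q|\le|v|\le2|q|$. It has as many tokens as $q$, and its tokens are chosen independently. Consequently:

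> (F) If $v$ is not a corner of $q$, then $v$ has a feature that no corner of $q$ has.

Put $\lambda=n(\sigma+n+1)+1$. Fewer than $\lambda$ features occur among the corners of members of $Q$.

A *move* on a wide pattern replaces by $\ast\ast$ either three consecutive symbols, or two consecutive symbols that are not both $\ast$. The result is wide and more general. A wide pattern $v\sqsubseteq Q$ is *stable* if no move leads to a pattern $\sqsubseteq Q$.

**Lemma 10.** *If $v$ is stable and $v\preceq q\in Q$, then $v$ is a corner of $q$.*

*Proof.* Fix an embedding, and consider the gap of a run $\ast^r$. If the gap has length one, then $r=1$, and the gap is a letter because $v$ is wide. Otherwise the gap contains no letter, since a move on two of its symbols would stay below $q$. Its length is $\max\{r,2\}$, since in a longer gap a move on three symbols would stay below $q$. □

Call a positive string $w$ *tight* if no factorization $w=\alpha\gamma\beta$ with $|\gamma|=3$ satisfies $\alpha{\ast\ast}\beta\sqsubseteq Q$. In any embedding of a member of $Q$ in such a string, the gap of $\ast^r$ has length at most $\max\{r,2\}$. Hence $|w|\le2n$.

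For a set $X$ of positions, let $w^X$ be $w$ with $\ast$ in these positions. A tight string may still admit many embeddings, but the obstructions to them are small. The proof uses the familiar majority argument (cf. Baker and Pixley[8]).

**Lemma 11.** *Let $w$ be tight and $w\preceq q\in Q$. If $w^X\not\preceq q$, then $w^Y\not\preceq q$ for some $Y\subseteq X$ with $\sharp Y\le2$.*

*Proof.* We have $w^Y\preceq q$ if and only if some embedding of $q$ in $w$ *avoids* $Y$, that is, places no block on a position in $Y$.

Suppose that two embeddings start a block $B$ at positions $i$ and $i'\ge i+2$. Then $B$ is preceded by a run $\ast^r$. Use the first embedding before this run, and the second from $B$ on. This gives a gap of length at least $r+2$, contrary to tightness. So each block has at most two possible starting positions.

An embedding is described by the starting positions of its blocks. These are subject to conditions on single positions, and to lower bounds on the differences of consecutive positions. The coordinatewise median of three embeddings satisfies all these conditions, so it is an embedding. It places each block as at least two of the three do.

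Take a minimal $Y\subseteq X$ that no embedding avoids. If $Y$ has three distinct elements $y_1,y_2,y_3$, choose embeddings avoiding the sets $Y\setminus\{y_i\}$. A block placed in the same way by two of them misses all of $Y$. So their median avoids $Y$, a contradiction. □

We now describe what an algorithm knows. A *state* is a pair $(H,D)$ such that

- $H\subseteq Q$ and $\sharp H\le\sigma-k$;
- $D$ is a set of corners of members of $Q\setminus H$, and $D=\emptyset$ unless $\sharp H=\sigma-k$.

A *cover* of $D$ is a set $G$ of at most $t$ patterns, each having a corner in $D$, such that every member of $D$ is a corner of some member of $G$. There are finitely many covers, and $\sharp(H\cup G)\le k$ for each of them. The members of $Q\setminus H$ with a corner in $D$ form a cover $G_0$. Hence the language

$$C=\bigcap_{G\text{ a cover of }D}L(H\cup G)$$

is contained in $L(Q)$. It is regular, and an automaton for it is computable from the state.

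**Lemma 12.** *Given a state and a string $w\in L(Q)\setminus C$ with $|w|\le m$, one can add a new member to $H$ or $D$ with $(k+n+m)^{O(t)}$ membership queries. Any sequence of these updates from $(\emptyset,\emptyset)$ has length at most $k+\lambda^t$.*

*Proof.* If $\sharp H<\sigma-k$, then $C=L(H)$, and we apply Lemma 6 (a). Otherwise choose a cover $G$ with $w\notin L(H\cup G)$.

For each factorization $w=\alpha\gamma\beta$ with $|\gamma|=3$, Lemma 5 (i) gives a string $\alpha de\beta\notin L(H\cup G)$. Query these strings. If one is positive, take it as the new $w$ and repeat. After at most $m^2$ queries none is positive. Then $w$ is tight and lies outside $L(H\cup G)$.

Next query all strings of length $|w|$ that differ from $w$ in at most $4t$ positions. There are at most $(2n\sigma+1)^{4t}$ of them. Note that $w^X$ is wide exactly when $X$ is a union of pairs of adjacent positions.

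*Claim:* A wide pattern $w^X$ satisfies $w^X\sqsubseteq Q$ if and only if all these queried strings that lie in $L(w^X)$ are positive.

*Proof of the claim.* The "only if" part is clear. Suppose $w^X\not\sqsubseteq Q$. At most $t$ members of $Q$ match $w$, because $w\notin L(H)$. For each of them take the set given by Lemma 11. Extend each of its positions to an adjacent pair within $X$, and let $Y$ be the union of all these pairs. Then $\sharp Y\le4t$ and $w^Y$ is wide. A pattern that does not match $w$ cannot generalize $w^Y$, so $w^Y\not\sqsubseteq Q$. Lemma 5 (i) gives a negative string of length $|w|$ in $L(w^Y)$, and this string was queried. ■

By the claim, we can find a maximal $X$ such that $v=w^X$ is wide and $v\sqsubseteq Q$. Maximality excludes moves on two symbols. A move on three symbols gives a generalization of a pattern $\alpha{\ast\ast}\beta$ excluded by tightness. So $v$ is stable. Since $w\preceq v$, we also have $v\not\sqsubseteq H\cup G$. By Lemma 10, $v$ is a corner of a member of $Q\setminus H$. We add it to $D$.

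We count these updates as one counts clauses when learning $t$-term DNF by $t$-CNF (Pitt and Valiant[14]). For each $g\in G$, use (F) to choose a feature of $v$ that no corner of $g$ has. This gives a set of at most $t$ features. The pattern $v$ has all of them, but no earlier member of $D$ does. Different updates therefore give different sets, and there are at most $\lambda^t$ such sets. □

**Theorem 13.** *Suppose $k+2\sqrt k<\sigma<2k$, and put $t=2k-\sigma$. Then containment testing and exact learning, not necessarily proper, can be done at cost $(k+n+m)^{O(t)}$. Identification from positive samples can be done at cost $(k+n)^{O(t)}$. The constants in the exponents are absolute. No bound on the running time is asserted.*

*Proof.* *Containment testing.* Start from the empty state. If $L(p)\subseteq C$, answer yes. Otherwise query the least string of $L(p)\setminus C$. Its length is at most $2|p|$, by Lemma 5 (ii) applied to a suitable $H\cup G$. If it is negative, answer no. If it is positive, update the state and repeat. Lemma 12 gives the bound.

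*Identification.* Fix all choices in Lemma 12 deterministically. Starting from the empty state, update with the least string of $L(Q)\setminus C$ until $C=L(Q)$. These strings have length at most $2n$ by Lemma 5 (ii). Let $T$ consist of them and of all positive strings queried during the updates. Then $\sharp T\le(k+n)^{O(t)}$.

On input $S$, the algorithm imitates this process with $S$ in place of $L(Q)$, until $S\subseteq C$. It then outputs $H\cup G$ for a cover $G$ with $L(H\cup G)=C$. If some step cannot be carried out or adds nothing new, it outputs $\{\ast\}$. It always stops, since no added pattern is longer than the longest string in $S$.

If $T\subseteq S\subseteq L(Q)$, the imitation chooses the same strings and receives the same answers as the original process. At the end $C=L(H\cup G_0)=L(Q)$, so the output is correct.

*Exact learning.* Use equivalence queries and Lemma 6 (a) until the answer is "yes" or $\sharp H=\sigma-k$. From then on, store corners in *buckets*. There is one bucket for each sequence of at most $t-1$ features, called its *label*. Initially all buckets are empty.

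For patterns with equally many tokens, define their *join* by keeping the tokens on which they all agree and putting $\ast$ in every other token position. The join generalizes each of them. If they are all corners of $q$, their join is $\preceq q$.

The hypothesis consists of $H$ and the joins of the nonempty buckets. We keep its language inside $L(Q)$, so every counterexample $w$ is positive.

Apply moves to $w$ as long as the language stays inside $L(Q)$. This takes $O(m^2)$ containment tests. By Lemma 5 (i), containment is equivalent to $\sqsubseteq Q$ for wide patterns. So we reach a stable $v$ with $w\preceq v$, and $v$ is a corner of a member of $Q\setminus H$.

A bucket *accepts* $v$ if the following hold:

- $v$ has all the features in its label;
- $v$ has as many tokens as its members;
- the language of the join of $v$ with its members is contained in $L(Q)$.

The last condition is one containment test. We put $v$ into an accepting bucket with a longest label.

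Let $Z(v)$ be the set of members of $Q\setminus H$ of which $v$ is not a corner. Then $\sharp Z(v)\le t-1$. We show by induction that $v$ is put into a bucket whose label has length at least $\sharp Z(v)$.

Form a label by choosing, for each $q\in Z(v)$, a feature of $v$ as in (F). Any earlier member $v'$ of this bucket has these features, so $Z(v')\supseteq Z(v)$. The induction hypothesis gives $\sharp Z(v')\le\sharp Z(v)$, so $Z(v')=Z(v)$. Thus $v$ and all members of the bucket are corners of one common member of $Q\setminus H$. The bucket accepts $v$, which completes the induction.

Since $w$ was a counterexample, $v$ is not below any previous join. So each insertion into a nonempty bucket enlarges the set of token positions where its members disagree. A bucket therefore receives at most $n+1$ corners. At most $\lambda^{t-1}$ buckets are ever examined, and the bound follows. □

## 6 Lower Bounds

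We show that the exponent must grow linearly with $t=2k-\sigma$. In this section $\sigma\ge4$ and $k$ are fixed, and multiplicative constants may depend on them. Note that $k-\lceil\sigma/2\rceil=\lfloor t/2\rfloor$.

The following example adapts the strings of Example 1 in [15]. It uses $\lceil\sigma/2\rceil$ patterns to confine any number of variables to two letters.

*Example 1.* Put $s=\lfloor\sigma/2\rfloor-1\ge1$. Name the letters $0,1,a_1,b_1,\dots,a_s,b_s$, with one more letter $f$ if $\sigma$ is odd. Define

$$u_0=\varepsilon,\qquad u_j=u_{j-1}b_ja_ju_{j-1},\qquad u=u_s.$$

The *forbidden strings* are $B_j=a_ju_{j-1}b_j$ for $1\le j\le s$, and $f$ if it exists.

By induction on the construction, each $a_j$ in $u$ is followed by $u_{j-1}$, and then by the end of $u$ or by some $b_l$ with $l>j$. So $u$ has no forbidden factor. On the other hand, $u_j$ is both a prefix and a suffix of $u$. Hence both $ua_ju$ and $ub_ju$ contain $B_j$, with at least one letter on each side.

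Fix $\ell$. For $y\in\{0,1,\ast\}^\ell$ put

$$\langle y\rangle=uy_1uy_2\cdots uy_\ell u,$$

and let $M$ be the common length of these patterns. Let $F$ consist of $\ast^{M+1}$ and the patterns ${\ast}B{\ast}$ for all forbidden $B$. Then $\sharp F=\lceil\sigma/2\rceil$, and

$$L(\langle y\rangle)\setminus L(F)=\{\langle z\rangle\mid z\in\{0,1\}^\ell,\ z\preceq y\}.\tag{1}$$

For a binary string $g=g_1\cdots g_i$, put $[g]={\ast}g_1{\ast}g_2\cdots{\ast}g_i{\ast}$. For binary $z$, we have $\langle z\rangle\in L([g])$ if and only if $g$ is a subsequence of $z$. □

Below we identify subsets with their characteristic binary strings.

**Theorem 14.** *Suppose $\sigma\ge4$ and $t=2k-\sigma\ge4$. Then identification from positive samples, and containment testing with $m\le n$, have worst-case cost $\Omega(n^{\lfloor t/2\rfloor-1})$.*

*Proof.* Put $r=\lfloor t/2\rfloor-1$, and use Example 1 with $\ell=N$. Let $p=\langle\ast^N\rangle$. For each $r$-element subset $I$ of $\{1,\dots,N\}$, consider

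$$P=F\cup\{[1^{r+1}],\,p\},\qquad P_I=F\cup\{[1^{r+1}]\}\cup\{\langle\ast^{i-1}0\,\ast^{N-i}\rangle\mid i\in I\}.$$

These sets are in $\mathcal{RP}^k$, and their patterns have length $O(N)$. By (1), $\langle I\rangle\in L(P)$ and $L(P_I)=L(P)\setminus\{\langle I\rangle\}$.

A containment test for $p$ must distinguish $P$ from every $P_I$. So on target $P$ it queries all $\binom Nr$ strings $\langle I\rangle$.

Let $T$ and $T_I$ be characteristic samples for $P$ and $P_I$. If $\langle I\rangle\notin T$, the output on $T\cup T_I$ must define both $L(P)$ and $L(P_I)$, which is impossible. So $T$ also contains all these strings. □

For equivalence queries we construct a language that needs many patterns, although on each single string it agrees with almost all targets in a certain family. This is the certificate method (cf. Hellerstein et al.[10]).

*Example 2.* Suppose $t\ge8$, and put $r=\lfloor t/2\rfloor-2\ge2$. Let $r\le R\le N$ and $K=N+1$. Use Example 1 with $\ell=3N+3K$. For $A\subseteq\{1,\dots,2N\}$ and $X\subseteq\{1,\dots,N\}$, put

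$$w(A,X)=\langle A\,0^K1^K0^K\,X\rangle.$$

Let $F'=F\cup\{[g],[g']\}$, where

$$g=0^{N+K}1^{K+r},\qquad g'=1^{N+K+1}0^{K+N-R+1}.$$

Match $g$ greedily as a subsequence of $A0^K1^K0^KX$. If $\sharp A\le N$, its zeros are completed within the first $0^K$, and $K+\sharp X$ ones remain. Otherwise they are not completed before the end of $1^K$, and fewer than $K$ ones remain. So $[g]$ matches $w(A,X)$ exactly when $\sharp A\le N$ and $\sharp X\ge r$.

If $\sharp A>N$, the ones of $g'$ are completed within $1^K$, and $K+N-\sharp X$ zeros remain. Otherwise they are not completed before $X$, and fewer than $K$ zeros remain. So $[g']$ matches $w(A,X)$ exactly when $\sharp A>N$ and $\sharp X<R$.

The strings $w(A,X)$ outside $L(F')$ are therefore of two kinds:

- *light* strings, with $\sharp A\le N$ and $\sharp X<r$;
- *heavy* strings, with $\sharp A>N$ and $\sharp X\ge R$.

Let $L_0$ consist of $L(F')$ and all light strings.

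For a coloring $\chi:\{1,\dots,N\}\to\{1,\dots,r\}$, let $Y_j\in\{0,\ast\}^N$ have $0$ exactly in the positions of color $j$. Put

$$P_\chi=F'\cup\{\langle\ast^{2N}0^K1^K0^KY_j\rangle\mid1\le j\le r\}.$$

This set is in $\mathcal{RP}^k$, and its patterns have length $O(N)$. A set of fewer than $r$ positions always misses a color. Hence, by (1), $L(P_\chi)$ consists of $L_0$ and the heavy strings $w(A,X)$ for which $X$ misses a color. □

**Lemma 15.** *In Example 2, let $G$ be a finite set of patterns such that $L(G)$ agrees with $L_0$ on all strings of length at most $M$. Then $\sharp G\ge(N/R)^{r-1}$.*

*Proof.* We first show that every $q\in G$ matching a light string $w$ has length $M$. Otherwise there is a factorization $w=\alpha de\beta$ such that $\alpha c\beta\in L(q)$ for every letter $c$. We choose $c$ as follows.

If one of $d,e$ is binary, let $c$ be that letter. The other is then an end letter of a copy of $u$, and its deletion creates no forbidden factor.

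Otherwise $de$ lies in a copy of $u$. This copy contains exactly one $b_s$ and one $a_s$, adjacent and in this order. Take $c=b_s$ if $d$ stands before that $b_s$, and $c=a_s$ otherwise. In the changed copy no $a_s$ precedes a $b_s$, so $B_s$ does not occur. No other forbidden string contains $c$.

In both cases $\alpha c\beta$ has no forbidden factor, and it has the same sequence of binary letters as $w$. Its length is $M-1$. So it is neither in $L(F')$ nor light. This contradicts the assumption on $G$.

Now let $q\in G$ match light strings with two different $N$-element sets $A$ and $A'$. Let $Y$ be the union of the sets $X$ in all light strings matched by $q$. Since $|q|=M$, matching of these strings is position by position, so $q$ also matches $w(A\cup A',Y)$. This string cannot be heavy, and hence $\sharp Y<R$.

If $\sharp G\ge\binom{2N}N$, we are done, since this number is at least $\binom N{r-1}\ge(N/R)^{r-1}$. Otherwise there is an $N$-element set $A$ whose light strings are matched only by patterns of the kind just considered. There are $\binom N{r-1}$ light strings $w(A,X)$ with $\sharp X=r-1$, and each such pattern matches at most $\binom R{r-1}$ of them. Therefore

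$$\sharp G\ge\binom N{r-1}\Big/\binom R{r-1}\ge(N/R)^{r-1}.\qquad\square$$

**Theorem 16.** *Suppose $\sigma\ge4$ and $t=2k-\sigma\ge8$. Even if all counterexamples have length at most $n$, the following hold in the worst case.*

*(i) Proper exact learning of $\mathcal{RP}^k$ requires $2^{\Omega(n)}$ queries.*

*(ii) Exact learning with arbitrary finite sets of patterns as hypotheses has cost $\Omega\big((n/\log n)^{\lfloor t/2\rfloor-3}\big)$.*

*Proof.* Use Example 2 with $N=\Theta(n)$, and regard the final output as one more equivalence query. Answer membership queries according to $L_0$. To a hypothesis with fewer than $(N/R)^{r-1}$ patterns, return a string of length at most $M$ on which it differs from $L_0$. Such a string exists by Lemma 15.

Each answer asserts the membership or non-membership of one string. It is correct for the target $P_\chi$ unless this string is a heavy $w(A,X)$ and $X$ misses a color. For a uniformly random $\chi$, that happens with probability at most

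$$r(1-1/r)^R\le r\exp(-R/r).$$

Thus any sequence of fewer than $\exp(R/r)/r$ such answers is correct for some $P_\chi$. Consequently, on some target, the algorithm either makes at least $\exp(R/r)/r$ queries or uses a hypothesis with at least $(N/R)^{r-1}$ patterns.

For (i), take $R=\lfloor N/(k+1)\rfloor$, which excludes the second alternative. For (ii), take $R=\lceil r^2\ln N\rceil$. The first alternative then gives at least $N^r/r$ queries, and the second gives $\Omega((N/\log N)^{r-1})$ patterns. □

Combining Theorems 7, 8 and 13 with Theorems 14 and 16, we obtain:

**Corollary 17.** *Let $\mathcal A$ be any set of pairs $(k,\sigma)$ with $\sigma>k+2\sqrt k$. For deterministic algorithms and the costs in Definition 1, the following are equivalent, where each polynomial must serve all pairs in $\mathcal A$.*

*(i) Exact learning has cost polynomial in $k,\sigma,n,m$.*

*(ii) Containment testing has cost polynomial in $k,\sigma,n,m$.*

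*(iii) Identification from positive samples has cost polynomial in $k,\sigma,n$.*

*(iv) The deficiency $2k-\sigma$ is bounded from above on $\mathcal A$.*

For proper learning, the boundary is located to within a few letters:

**Corollary 18.** *Suppose $k\ge3$ and $\sigma\ge4$. If $\sigma\ge2k-1$, then $\mathcal{RP}^k$ is properly learnable with equivalence and membership queries in time polynomial in $k,\sigma,n,m$. If $\sigma\le2k-8$, then every deterministic proper learner needs exponentially many queries in the worst case, even for fixed $k$ and $\sigma$.*

We leave open the status of proper learning for $2k-7\le\sigma\le2k-2$, and the running time attainable in Theorem 13.
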